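# A Short Proof of a Logarithmic Competitive Ratio for Weighted Flow Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the online problem of minimizing weighted flow time on one machine, where preemption is allowed and a job's size and weight are revealed at its release. Chekuri, Khanna and Zhu proved that a competitive ratio of $O(\log^2 P)$ is achievable when $P$, the ratio of the largest job size to the smallest, is known in advance. Azar and Touitou later obtained $O(\log P)$ without this knowledge. We give a short, self-contained proof of the stronger bound. In the integer-time model of Chekuri et al., a simple deterministic algorithm that does not know $P$ is $8(\lceil\log P\rceil+1)$-competitive. The analysis consists of one geometric sum and one exchange argument.

## 1. INTRODUCTION

The flow time of a job is the time from its release to its completion. When all jobs are equally important, total flow time on a single machine is minimized by always running the job with the *shortest remaining processing time* (SRPT) [7]. With weights there are two competing greedy rules: run the heaviest job, or run the job with the most weight per unit of work. Neither performs well on its own.

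Chekuri, Khanna and Zhu [5] were the first to overcome this difficulty. Their main theorem gives an $O(\log^2 P)$-competitive algorithm that needs to know $P$. The proof tracks volumes in a two-dimensional table of weight and density classes, and it relies on a delicate notion of weight *regime*. Later work improved the ratio to $O(\log P)$, again with technical proofs. Our aim in this paper is a proof that fits on a page.

**Results:** For integer release dates and processing times, as assumed in [5], we give a deterministic online algorithm with competitive ratio $8(\lceil\log P\rceil+1)$ that does not know $P$. This implies the guarantee of [5]. The algorithm is not their *biased greedy* algorithm, and we make no new claim about that particular rule. The proof uses no earlier result.

Our algorithm may preempt at every time step, but offline it yields a polynomial-time approximation with the same ratio. The bound also holds for real data if jobs may share the machine. Finally, in the integer model the same argument recovers the $O(\log\min\{P,D,W\})$ bound of [2]. Here $D$ and $W$ are the max-to-min ratios of the densities (weight divided by size) and of the weights.

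**Related Work:** Bansal and Dhamdhere [4] obtained an $O(\log W)$ ratio by partitioning jobs according to weight and serving the most loaded part. Azar and Touitou [2] extended this approach to partitions by size and by density, and obtained the ratio $12(\lceil\log P\rceil+1)$. Azar, Leonardi and Touitou [1] gave another $O(\log P)$-competitive algorithm, which also tolerates constant-factor errors in job sizes. Its analysis is closer to that of [5]. A constant ratio is impossible for deterministic algorithms [3] and for randomized ones [6].

The closest work is [2], and we borrow much from it. The grouping by size, the preference for heavy jobs within a group, and the geometric sum in Lemma 2.1 all appear there. So does the plan of fixing a target time and raising a threshold whenever a job arrives that the optimum will still hold at that time. Our load function is a relative of the score used in [2] for density bins.

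The simplification is in the central step. Azar and Touitou stack the jobs of each bin and define explicitly the volume lying under a horizontal bar. An arrival shifts the stack, so they need two lemmas, each with its own case analysis, to control the effect (Lemmas 4.5 and 4.8 of [2]). We ask instead how much work would have to be *deleted* to bring every load below the threshold, and we let the analysis choose what to delete. Arrivals are then immediate. Our load function is chosen so that a processing step needs only a single swap.

**Model:** A job $x$ has an integer release date $r(x)\ge0$, an integer processing time $p(x)\ge1$ and a weight $w(x)>0$. The algorithm learns these at time $r(x)$. The job is *alive* from $r(x)$ until its completion time $C(x)$, and the cost of a schedule is $\sum_x w(x)(C(x)-r(x))$. At each integer time $t$, the new jobs are released one by one, and then one unit of work may be processed in $[t,t+1)$.

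Restricting the optimum to such steps loses nothing. Given any schedule, always running the alive job that it completes first delays no job, and switches jobs only at integer times. Logarithms are to base 2.

**Organization:** Sections 2.1 and 2.2 contain the algorithm and the complete proof of the main theorem. Section 2.3 treats running time and real data, and Section 3 treats the parameters $D$ and $W$.

## 2. THE ONLINE ALGORITHM

We round each weight up to a power of 2. From now on $w(x)$ denotes the rounded weight. Job $x$ belongs to *group* $k$ if $2^k\le p(x)<2^{k+1}$. At most $\lceil\log P\rceil+1$ groups ever receive a job.

We view a job $x$ as $p(x)$ *units* of work. Each unit $u$ of $x$ belongs to the group of $x$ and carries the label $w(u)=w(x)$. A unit is *pending* if it has been released and the algorithm has not yet processed it. The *load* of a set $A$ of units of group $k$ is

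$$
L(A)\;=\;2\max_{u\in A}w(u)\;+\;2^{-k}\sum_{u\in A}w(u),\qquad L(\emptyset)=0 .
$$

The load of a group is the load of its set of pending units.

### 2.1 Algorithm Description

At each time step at which some job is alive, the algorithm does the following.

1. Choose a group of maximum load, breaking ties by group index.
2. Process one unit of a heaviest alive job in that group. Among jobs of equal weight, take the one released first.

We call this the *largest load* algorithm.

**Intuition:** The sum in $L$ counts each job roughly in proportion to the fraction of it that remains. By itself it would overlook a heavy job that is almost finished, and the maximum corrects for this. Within a group, a heaviest unit is the best one to remove for both terms at once. The two greedy rules of the introduction therefore agree inside a group, and it only remains to balance the groups.

### 2.2 Analysis

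Fix an optimal schedule for the rounded weights. Let $W(t)$ and $W^*(t)$ be the total weight alive at time $t$, after the releases at $t$, in the algorithm's schedule and in the optimal one. The two costs are $\sum_t W(t)$ and $\sum_t W^*(t)$. We first show that loads bound the algorithm's weight, and then that the optimal weight bounds the loads.

LEMMA 2.1. *At any time, the total weight of the alive jobs in a group is at most the load of the group.*

PROOF. Consider group $k$. An alive job $x$ that has not been started has $p(x)\ge 2^k$ pending units, so it contributes at least $w(x)$ to the second term of the load.

Jobs of the group that have equal weight are served in order of release, so at most one of them is partially processed. The weights of the partially processed jobs are therefore distinct powers of 2. Their sum is at most twice the largest of them, and hence at most the first term of the load. □

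LEMMA 2.2. *At any time $T$, every group has load at most $4W^*(T)$.*

PROOF. Call a job released by time $T$ *early* if the optimal schedule completes it by $T$, and *late* otherwise. We follow both schedules from the beginning through the releases at time $T$. At each moment, let

- $b$ be four times the total weight of the late jobs released so far, and
- $R$ be the number of released units of early jobs that the optimal schedule has not yet processed.

We maintain marks on some of the algorithm's pending units so that the following invariant holds.

> At most $R$ units are marked, and in every group the unmarked pending units have load at most $b$.

The invariant holds before the first release. At the end we have $R=0$ and $b=4W^*(T)$, so it gives the lemma. There are three kinds of event to check.

*An early job $x$ is released.* Mark all its units. Both $R$ and the number of marks grow by $p(x)$, and the unmarked units stay the same.

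*A late job $x$ of group $k$ is released.* Leave its units unmarked. The load of the unmarked units of group $k$ grows by at most $2w(x)+2^{-k}p(x)w(x)\le 4w(x)$, and $b$ grows by $4w(x)$.

*A time step passes.* Then $b$ is unchanged, and $R$ drops by at most one and remains nonnegative. If every group has load at most $b$ before the step, erase all marks. The invariant then holds after the step, since removing a unit cannot raise a load.

Otherwise the group chosen by the algorithm has load greater than $b$, so it contains a marked unit $v$. Let $u$ be the unit about to be processed. If $u$ is unmarked, move the mark from $v$ to $u$. Among the unmarked units this replaces $u$ by $v$, which does not raise their load because $w(v)\le w(u)$. Now $u$ is marked, so processing it removes one mark and leaves the unmarked units unchanged. □

THEOREM 1. *For preemptive weighted flow time on a single machine with integer release dates and processing times, the largest load algorithm is $8(\lceil\log P\rceil+1)$-competitive. It uses no knowledge of $P$.*

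PROOF. Summing Lemmas 2.1 and 2.2 over the groups gives $W(t)\le 4(\lceil\log P\rceil+1)W^*(t)$ for every $t$. Now sum over $t$. Rounding multiplies the cost of every schedule by a factor between 1 and 2, so returning to the original weights loses at most another factor of 2. □

### 2.3 Running Time and Real Data

**Running time:** Suppose the whole instance is given offline as integers in binary. Step 2 of the algorithm puts the pending units of each group in a *service order*. Define the *height* of a pending unit as the load of the set formed by that unit and all those after it in this order. Between releases, heights do not change, and the algorithm processes units in order of decreasing height, with ties broken by group index.

The heights of the units of one job form an arithmetic progression, so we can count the units above any given height in polynomial time. All heights are multiples of $2^{-K}$, where $K$ is the largest group index. Binary search therefore finds the state at each successive release date, and counting gives the completion times. Always running the alive job with the earliest of these completion times delays no job and preempts only at releases. Thus the ratio of Theorem 1 is attained offline in polynomial time.

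**Real data:** Suppose that release dates and processing times are real and that jobs may share the machine. Replace sets of units by amounts of work $a(x)\ge0$. The load in group $k$ becomes $2\max\{w(x):a(x)>0\}+2^{-k}\sum_x w(x)a(x)$, or zero if there is no work.

To *trim to level $b$* is to delete from each group, in service order, the least amount of work that leaves its load at most $b$. A group's load is strictly decreasing and right-continuous in the amount deleted. So this least amount exists, and it is continuous and monotone in $b$. Between releases, the algorithm trims to a falling level at total speed one.

Lemma 2.1 is unaffected. For Lemma 2.2, let $e$ be the amount that trimming to the current threshold $b$ would delete, and use the invariant $e\le R$. Among all ways of deleting a given amount from a group, the service order minimizes both terms of the load. Hence $e$ is the least amount whose deletion, in any manner, leaves all loads at most $b$, and the two release cases go through as before. Between releases, $e$ falls at rate one until it reaches zero, while $R$ falls at rate at most one and stays nonnegative. The bound of Theorem 1 follows.

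## 3. OTHER PARAMETERS

We return to integer time. The proof of Lemma 2.2 used only three properties of a group's load function and service rule.

- (a) The empty set has load zero, and removing units does not raise a load.
- (b) Adding the units of a job $x$ raises a load by at most $4w(x)$.
- (c) Suppose the unmarked units of the group have smaller load than all its pending units. Then marks can be moved within the group so that the next unit to be served is marked, without raising the load of the unmarked units.

Two further kinds of group have these properties and satisfy Lemma 2.1.

**Density groups:** Group together the jobs that have the same value of $\rho=w(x)/2^{\lfloor\log p(x)\rfloor}$. Use the load $2\max_{u\in A}w(u)+\rho|A|$ and the service rule of Step 2. Since $w(x)\le\rho\,p(x)<2w(x)$, the proofs in Section 2.2 apply unchanged. The value $\rho$ is a power of 2 that lies in $[d,4d)$, where $d$ is the job's original density. So there are at most $\lceil\log D\rceil+2$ such groups.

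**Weight groups:** As in [4], group together the jobs of the same rounded weight and serve them by SRPT. There are at most $\lceil\log W\rceil+1$ such groups. Let the load of $A$ be the total weight of the jobs that have a unit in $A$. Then (a), (b) and Lemma 2.1 are immediate.

Under the hypothesis of (c), some alive job $y$ has all its pending units marked. Suppose the job $x$ chosen by SRPT has $m>0$ unmarked units. Then $y\neq x$, and $y$ has at least $m$ pending units. Move $m$ marks from $y$ to the unmarked units of $x$. In the unmarked set, $y$ replaces $x$, so the load is unchanged.

We combine the three kinds by the device of [2]. Each job has three candidate groups: one by size, one by density and one by weight. Initially all groups are closed. If none of an arriving job's candidates is open, we open all three. The job then joins one of its open candidates. At each step we serve a group of maximum load according to that group's rule.

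THEOREM 2. *For preemptive weighted flow time on a single machine with integer release dates and processing times, this algorithm is $24(\lceil\log\min\{P,D,W\}\rceil+2)$-competitive. It uses no knowledge of $P$, $D$ or $W$.*

PROOF. Each opening uses a new group of every kind, so at most $3(\lceil\log\min\{P,D,W\}\rceil+2)$ groups are ever opened. Lemmas 2.1 and 2.2 hold for all of them. As in Theorem 1, the competitive ratio is at most 8 times the number of groups. □

## 4. CONCLUSIONS

Apart from the rounding of weights, our proof loses only in two places: the constant 4 in Lemma 2.2, and the sum over groups. Lemma 2.2 holds however many groups there are. The logarithm appears only because many groups may be close to the maximum load at the same time. The lower bounds of [3, 6] show that the ratio cannot be made constant, but as functions of $P$ they are far below $\log P$. Whether a ratio of $o(\log P)$ is achievable remains open.
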